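# Frozen Index Rules for Opportunistic Spectrum Access: A Tight Factor of Two on Two-State Markov Channels

Claude

*Autonomous unpublished manuscript*

Abstract: **A common route to simple policies in opportunistic spectrum access (OSA) is to freeze the record of a channel while it is not selected, although the channel keeps evolving. We determine the worst-case cost of this restriction in long-run throughput, for independent two-state Markov channels observed through acknowledgements. Channels may differ in bandwidth, sensing errors and transition probabilities, and any fixed number of them is selected per slot. A frozen rule gives each channel a finite automaton that moves only when the channel is selected, and chooses the channels of largest index with weighted random tie-breaking. On every instance, some frozen rule earns at least half of the optimal throughput. The constant is best possible: on certain negatively autocorrelated channels with rare acknowledgements, no frozen rule earns appreciably more, however large its automata. When one channel is selected per slot, the frozen Gittins rule with the true parameters can lose a factor approaching the number of channels. For that case we also give a model-free algorithm that earns half of the optimum, less any prescribed tolerance, after a time polynomial in the number of channels, their relaxation time and the inverse tolerance.**

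Index Terms: **Gittins index, model-free learning, opportunistic spectrum access (OSA), restless multi-armed bandit, sensing errors.**

## I. INTRODUCTION

In opportunistic spectrum access (OSA), a secondary user looks for slots in which licensed channels are idle. It can sense only a few channels at once, its sensor makes errors, and its collisions with primary users are limited. Under a per-slot collision constraint, the access decision can be designed separately from channel selection [1], [2]. Channel selection remains difficult, because the natural state of the problem contains a belief about every channel.

A bandit is *rested* if unselected arms stand still, and then the Gittins index rule is optimal for discounted reward [3]. It is *restless* if they keep moving [4], as channels do. Ai and Abouzeid [1] bridge the two by freezing the information state of every unselected channel. Their policy stores one failure counter per channel and never asks how old an observation is. They test the approximation by simulation.

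This paper asks how much throughput freezing can cost. We consider all finite-state frozen index rules, with arbitrary states and indices, and compare the best of them with the optimal policy for the true restless channels. For independent two-state channels with acknowledgement (ACK) feedback, the worst-case loss is exactly a factor of two.

Earlier results bear on this question as follows. Myopic sensing is optimal for identical positively autocorrelated channels under perfect sensing [5], and for two identical channels under a bound on false alarms [6]. Liu and Zhao [7] compute Whittle's index under perfect sensing and give approximation factors for identical channels; see [8] for a review. The closest guarantee is the factor of two of Guha, Munagala and Shi [9] for non-identical channels. It assumes perfect observations and positive autocorrelation, and its policy uses the time since each channel was last observed. We keep their factor while removing all three requirements. With unknown statistics, existing methods compete with the best fixed channels [10] or the myopic policy [11], or plan on an estimated restless model [12], [13]. Our learner estimates no transition probability.

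Several ingredients are borrowed. The upper bound uses Whittle's relaxation [4] and a form of his retirement problem [14]. Balancing the price of a slot against the total surplus of the arms is the idea of [9]. Our converse resembles the information balance for bipartite Markov processes in [15]. Deriving an efficiency guarantee from a no-regret condition is familiar from the price of anarchy [16].

The contribution has four parts, all for the model of Section II.

1. On every instance, a frozen rule earns half of the optimum. It uses the failure counters of [1], with different indices and tie-breaking. This holds for any number of channels per slot, an extension proposed in [1].
2. No larger fraction can be guaranteed by frozen rules. The hard instances have negative autocorrelation and a small ACK probability.
3. With one channel per slot, the Gittins rule of [1] generically ends up using a single channel, and can lose a factor approaching the number of channels.
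4. With one channel per slot, the factor of two can be approached without knowing any channel parameter.

Section II gives the model, and Section III defines frozen rules and states the main results. Sections IV and V prove the guarantee and the converse. Section VI treats unknown statistics, and Section VII concludes.

## II. SYSTEM MODEL

There are $n\ge2$ independent channels. The state $X_i(t)$ of channel $i$ is $1$ (idle) or $0$ (busy). It moves from busy to idle with probability $\alpha_i\in(0,1)$ and from idle to busy with probability $\beta_i\in(0,1)$, whether or not it is selected. Initial states are independent. Put

$$s_i=\alpha_i+\beta_i,\qquad \rho_i=1-s_i,\qquad \pi_i=\alpha_i/s_i .$$

Thus $\rho_i$ is the autocorrelation and $\pi_i$ is the stationary idle probability.

In each slot the user selects $K$ channels, $1\le K\le n$. The case studied in [1] is $K=1$. A selected idle channel returns an ACK with probability $\lambda_i\in(0,1]$, independently of everything else. A busy channel never does. The number $\lambda_i$ accounts for the sensor and for the access scheme of [1, Corollary 1], which enforces the collision constraint under every selection policy.

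An ACK earns the bandwidth $w_i\in(0,1]$. Selecting channel $i$ permanently therefore earns

$$m_i=\lambda_i\pi_iw_i$$

per slot. A policy may use all past selections and ACKs, the parameters, and randomization. Its throughput is the limit superior of its expected reward per slot, and $J^*$ is the supremum over all policies.

The information state $b$ of a channel is the conditional probability that it is idle in the current slot. Dropping the subscript, its next value is $\alpha+\rho b$ if the channel is not selected, $1-\beta$ after an ACK, and

$$f(b)=\alpha+\rho\,\frac{(1-\lambda)b}{1-\lambda b}\tag{1}$$

after a failure, meaning a selection without an ACK. For $\lambda=1$ we take $f\equiv\alpha$. Given the history, the channel states remain independent.

## III. OSA WITH FROZEN STATES

### A. Frozen Rules

**Definition 1:** A *frozen rule* gives each channel $i$ a finite automaton with state $a_i$. Each state has a real index $\nu_i(a_i)$ and a weight $c_i(a_i)>0$.

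In each slot the rule selects a $K$-set $S$ maximizing $\sum_{i\in S}\nu_i(a_i)$. Among maximizers, $S$ has probability proportional to $\prod_{i\in S}c_i(a_i)$. Each selected automaton then moves according to its own state, its own ACK or failure, and independent randomness. The other automata do not move.

For $K=1$, equal weights give the index rule [1, (27)] on truncated states. Equal indices give the Boltzmann rule [1, (41)] at fixed Q-factors and temperature. The automata may be arbitrarily large and may be designed with full knowledge of the instance. Finiteness excludes an index that decreases at every selection, which would produce a round robin and so serve as a clock.

The main example of an automaton is the *failure counter*: the number $z$ of failures since the last ACK, possibly truncated at some $M$.

### B. Results

We begin with what goes wrong if the indices are computed from the true parameters as though the channels were rested.

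**Theorem 1:** Let $K=1$ and let the states be failure counters, truncated or not. If $\inf_z\nu_i(z)$ has a unique maximizer $i^*$, then almost surely all other channels are selected only finitely often.

For the Gittins indices of [1], with any discount factor, this hypothesis holds for almost every bandwidth vector. For every $n$ and $\varepsilon>0$, their throughput is below $(1/n+\varepsilon)J^*$ on some instance with positive autocorrelation and perfect sensing.

*Proof:* See Appendix I. □

The main theorem shows that most of this loss comes from the choice of indices. Freezing itself costs much less.

**Theorem 2:** Fix $K\ge1$.

(a) Every instance has a frozen rule, based on truncated failure counters, with throughput at least $J^*/2$.

(b) For every $\varepsilon>0$ there is an instance, with identical negatively autocorrelated channels and small $\lambda$, on which every frozen rule has throughput at most $(1/2+\varepsilon)J^*$.

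## IV. A FROZEN RULE FOR KNOWN MARKOVIAN CHANNELS

### A. Visits and an Upper Bound

A *visit with patience* $M\ge0$ selects one channel in consecutive slots. It ends at once if its first slot fails. Otherwise it ends when $M$ consecutive failures have followed an ACK. In particular, a visit with $M=0$ lasts one slot. During a visit the channel is never left unselected, so freezing causes no error there.

Charge a price $\theta$ per selection, and call reward minus charge the *net gain*. Consider a channel with $\rho\ge0$ and $m<\theta$. Let $\phi(b)$ be the supremum of the expected net gain from selecting it in consecutive slots, starting from information state $b$. The supremum is over bounded stopping rules, including the rule that uses no slot. Define

$$v=w+\phi(1-\beta),\qquad h=\Big(\alpha v-\frac{s\theta}{\lambda}\Big)^+ .\tag{2}$$

Here $v$ is the value of an ACK, including what can be earned by following it up.

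**Lemma 1:** Let $\rho\ge0$ and $\theta>m$.

(a) Every stopping rule of finite mean has expected net gain at most $1/s$. On $(m,\infty)$, $v$ is bounded, continuous and nonincreasing in $\theta$.

(b) We have $h<\theta$ and, for all $b$,

$$\lambda bv-\theta+(1-\lambda b)\phi(f(b))\le\phi(b),\qquad \phi(\alpha+\rho b)\le\phi(b)+h .$$

(c) For some finite $M$, a visit with patience $M$ begun at any information state $b$ has expected net gain $\lambda vb-\theta$.

*Proof:* See Appendix II. □

Extend (2) to all channels and all $\theta>0$ by

$$h_i(\theta)=\begin{cases}\text{the value in (2)}, & \rho_i\ge0,\ \theta>m_i,\\ \lim_{\theta'\downarrow\theta}h_i(\theta'), & \rho_i\ge0,\ \theta=m_i,\\ m_i, & \rho_i\ge0,\ \theta<m_i,\\ (m_i-\theta/2)^+, & \rho_i<0.\end{cases}\tag{3}$$

**Lemma 2:** For every $\theta>0$, $\;J^*\le K\theta+\sum_ih_i(\theta)$.

*Proof:* Fix a policy. Let $R_i$ and $N_i$ be the expected reward and the expected number of selections of channel $i$ in $T$ slots. Since $\sum_iN_i=KT$, it suffices to show that $\limsup_T(R_i-\theta N_i)/T\le h_i(\theta)$.

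In the first case of (3), Lemma 1(b) shows that the net gain on channel $i$ plus the increment of $\phi$ has conditional mean at most $h_i$ in each slot. As $\phi$ is bounded, the claim follows. The second case follows by letting $\theta'\downarrow\theta$, since $N_i\le T$. The third follows from $R_i\le m_iT+O(1)$, which holds for every channel.

If $\rho_i<0$, every information state after the first slot is at most $\alpha_i\le2\pi_i$. Hence $R_i\le2m_iN_i+1$, and

$$R_i-\theta N_i\le\Big(1-\frac{\theta}{2m_i}\Big)R_i+O(1)\le(m_i-\theta/2)^+T+O(1).\qquad\square$$

### B. Recovery Between Visits

A frozen rule cannot wait a prescribed time before returning to a channel. The next lemma shows that limiting the probability of a return is enough.

**Lemma 3:** Let $\rho\ge0$ and $B=\min(b,\pi)$. An unselected slot takes $B$ to $\alpha+\rho B$. After a visit, possibly cut short, the expected new value of $B$ is at least $\alpha+\rho(1-\lambda)B$.

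Suppose further that the channel is used only in visits, is visited infinitely often, and begins a visit in any slot with conditional probability at most $q$. Then

$$\liminf_{k\to\infty}\Pr\{\text{visit }k\text{ begins in an idle slot}\}\ge\frac{\alpha}{s+\lambda q}.\tag{4}$$

*Proof:* The first claim follows from $\pi=\alpha+\rho\pi$. If the first slot of a visit succeeds, the final value of $B$ is at least $\alpha$. If it fails, the visit ends at $f(b)$. By (1), the expected final value is at least

$$\alpha+\rho\min\{(1-\lambda)b,\ \pi(1-\lambda b)\}\ge\alpha+\rho(1-\lambda)B .$$

Let $x_k$ be the mean of $B$ at the start of visit $k$. Given the history at the end of that visit, the number $G$ of unselected slots before the next visit satisfies $\Pr\{G\ge g\}\ge(1-q)^g$. Hence $E\rho^G\le q/(s+\rho q)$. These slots multiply $\pi-B$ by $\rho^G$, so

$$\pi-x_{k+1}\le\frac{\rho q}{s+\rho q}\big(\pi-(1-\lambda)x_k\big).$$

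The associated recursion is a monotone contraction with fixed point $\alpha/(s+\rho\lambda q)$. Since $b\ge B$ and $\rho\le1$, (4) follows. □

The link between Lemmas 2 and 3 is the identity

$$\lambda v\,\frac{\alpha}{s+\lambda q}=\theta\qquad\text{at } q=h/\theta>0,\tag{5}$$

which is immediate from (2). A channel that adds $h$ to the upper bound pays for its own slots when it is tried with probability at most $h/\theta$.

### C. Proof of Theorem 2(a)

*The price.* Define the demand of channel $i$ at price $\theta$ by

$$q_i=\begin{cases}h_i(\theta)/\theta, & \rho_i\ge0,\ \theta>m_i,\\ 1, & \rho_i\ge0,\ \theta<m_i,\\ 0, & \rho_i<0,\ \theta>2m_i,\\ 1, & \rho_i<0,\ \theta<2m_i.\end{cases}$$

At the remaining price, allow any value in $[h_i(\theta)/\theta,1]$ if $\rho_i\ge0$, and any value in $[0,1]$ if $\rho_i<0$.

By Lemma 1, each demand is nonincreasing and has at most one jump, which has just been filled. It equals $1$ for small $\theta$ and $0$ for large $\theta$. We can therefore choose $\theta>0$ and demands with $\sum_iq_i=K$.

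Call channel $i$ *tracked* if $\rho_i\ge0$ and $\theta>m_i$. Put $r_i=\theta$ for tracked channels and $r_i=m_i$ for the others. Then

$$q_i\theta+h_i(\theta)\le2q_ir_i .\tag{6}$$

Indeed, if $\rho_i\ge0$ and $\theta\ge m_i$, then $h_i\le q_i\theta$ and $r_i=\theta$. If $\rho_i\ge0$ and $\theta<m_i$, (6) reads $\theta+m_i\le2m_i$. If $\rho_i<0$ and $\theta<2m_i$, it reads $m_i+\theta/2\le2m_i$. In the last case $h_i=0$, and either $q_i=0$ or $\theta=2m_i$.

*The weights.* Let $\mathcal F=\{i:0<q_i<1\}$. The number $k=\sum_{i\in\mathcal F}q_i$ is an integer. If $\mathcal F$ is nonempty, then by [17] there are weights $c_i>0$ with the following property: a $k$-subset of $\mathcal F$, drawn with probability proportional to the product of its weights, contains $i$ with probability $q_i$. For $k=1$, simply take $c_i=q_i$.

Conditioning this subset to contain given channels does not raise the inclusion probability of any other channel. For one given channel, this is Newton's inequality $e_{k-2}e_k\le e_{k-1}^2$ for the elementary symmetric functions of the weights other than the two concerned. The conditional law again has product form, so induction gives the general case.

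*The rule.* A tracked channel in $\mathcal F$ keeps a failure counter truncated at the patience $M_i$ of Lemma 1(c), initially equal to $M_i$. Its index is $1$ for $z<M_i$ and $0$ for $z=M_i$. Every other channel has a single state. Its index is $1$ if $q_i=1$, is $0$ if $i\in\mathcal F$, and is $-1$ if $q_i=0$. The weights are $c_i$ on $\mathcal F$ and $1$ elsewhere.

Every channel in mid-visit was selected in the previous slot, so at most $K$ channels have index $1$. Visits are therefore never interrupted, and channels with $q_i=1$ are always selected. The selection within $\mathcal F$ is the random subset above, conditioned to contain the channels in mid-visit. Any other $i\in\mathcal F$ is thus selected with conditional probability at most $q_i$.

*The throughput.* The counters and channel states form a finite Markov chain. It has one recurrent class, because a long enough period with all channels busy ends every visit. Let $y_i$ be the long-run frequency with which $i$ is selected, so that $\sum_iy_i=K$.

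On a tracked channel in $\mathcal F$, the fraction of visits that begin in an idle slot converges almost surely to a constant. By (4) and bounded convergence, this constant is at least $\alpha_i/(s_i+\lambda_iq_i)$. By Lemma 1(c) and (5), the mean net gain per visit is nonnegative. The channel therefore earns at least $\theta=r_i$ per selection.

The ACKs of an untracked channel are ignored. Its selection times are thus independent of its states, and it earns $m_i=r_i$ per selection.

For every $i$ we have $y_i(r_i-\theta)\ge q_i(r_i-\theta)$. Both sides vanish for tracked channels, and $y_i=q_i$ outside $\mathcal F$. For untracked channels in $\mathcal F$, we have $r_i\le\theta$ and $y_i\le q_i$. The throughput is consequently at least

$$\sum_iy_ir_i\ \ge\ \sum_iq_ir_i\ \ge\ \frac12\Big(K\theta+\sum_ih_i(\theta)\Big)\ \ge\ \frac{J^*}{2},$$

by (6) and Lemma 2. □

The construction uses only single-channel stopping problems, one scalar price and the sampling weights. It never forms the joint information state.

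## V. THE LIMIT OF FROZEN RULES

We now show that when ACKs are rare, a frozen rule can hardly tell the present slot from the next one.

Under any frozen rule, the automaton states $a=(a_i)$ and channel states $X=(X_i)$ form a finite Markov chain. The time averages of its laws converge to a stationary law $\Psi$, which determines the throughput. Draw $(a,X)$ from $\Psi$. Let $S$ be the selected set and $(a',X')$ the next state. We write $H$ for entropy, $H_2$ for binary entropy and $D$ for relative entropy, all in nats.

**Lemma 4:** If $\lambda_i\le\lambda\le1/2$ for all $i$, then every frozen rule satisfies

$$D\big(\mathrm{law}(S,X')\,\big\|\,\mathrm{law}(S,X)\big)\le K\,H_2(\lambda).$$

*Proof:* Let $\sigma(S|a)$ be the selection probability. We first show that

$$E\log\sigma(S|a')=E\log\sigma(S|a).\tag{7}$$

For $\zeta>0$, put

$$\sigma_\zeta(S|a)=\frac{1}{C_\zeta(a)}\prod_{i\in S}c_i(a_i)e^{\zeta\nu_i(a_i)},$$

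where $C_\zeta(a)$ normalizes over all $K$-sets. Only automata in $S$ move. Hence $\log\sigma_\zeta(S|a')-\log\sigma_\zeta(S|a)$ is the increment from $a$ to $a'$ of the function

$$\sum_{i=1}^n\big(\log c_i(a_i)+\zeta\nu_i(a_i)\big)-\log C_\zeta(a).$$

By stationarity this increment has mean zero under the given rule. Now let $\zeta\to\infty$, so that $\sigma_\zeta\to\sigma$. Both expectations are finite sums of nonpositive terms, and $\sigma(S|a)>0$ almost surely. This proves (7), with both sides finite.

The law of $(S,a,X)$ is $\Psi(a,X)\sigma(S|a)$. Let $\delta$ be the relative entropy of the law of $(S,a',X')$ with respect to it. Stationarity, (7) and the chain rule give

$$\begin{aligned}\delta&=-H(S,a',X')-E\log\Psi(a',X')-E\log\sigma(S|a')\\&=H(S,a,X)-H(S,a',X')\\&=H(a,X\mid S,a',X')-H(a',X'\mid S,a,X).\end{aligned}\tag{8}$$

Let $I_i$ indicate that $i\in S$, and let $Y_i$ indicate an ACK on channel $i$. By subadditivity, and since conditioning reduces entropy,

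$$H(a,X\mid S,a',X')\le H(X|X')+\sum_iH(a_i\mid a_i',I_i).\tag{9}$$

Given $(S,a,X)$ and all the $Y_i$, the channels and the automata move independently. Conditioning on the $Y_i$ therefore gives

$$\begin{aligned}H(a',X'\mid S,a,X)&\ge H(X'|X)+\sum_iH(a_i'\mid a_i,I_i,Y_i)\\&\ge H(X'|X)+\sum_i\big[H(a_i'\mid a_i,I_i)-H(Y_i|I_i)\big].\end{aligned}\tag{10}$$

Since $X$ and $X'$ have the same law, $H(X|X')=H(X'|X)$. Likewise $a_i$ and $a_i'$ have the same law, and they coincide when $I_i=0$. It follows that $(a_i,I_i)$ and $(a_i',I_i)$ have the same law, whence $H(a_i|a_i',I_i)=H(a_i'|a_i,I_i)$.

Substituting (9) and (10) into (8) leaves

$$\delta\le\sum_iH(Y_i|I_i)\le\sum_i\Pr\{i\in S\}\,H_2(\lambda)=KH_2(\lambda).$$

Discarding the automaton states cannot increase relative entropy. □

*Proof of Theorem 2(b):* Take $n$ identical channels with $w=1$, $\lambda\le1/2$ and $\alpha=\beta=1-\kappa$, where $0<\kappa<1/2$. Each channel alternates between idle and busy, except that it repeats a state with probability $\kappa$.

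For a frozen rule, let $x=E\big[K^{-1}\sum_{i\in S}X_i\big]$. The throughput is $K\lambda x$. The same mean with $X'$ in place of $X$ is $\alpha+\rho x=x-s(x-1/2)$. Since $s\ge1$, Lemma 4 and Pinsker's inequality give

$$x\le\frac12+\sqrt{KH_2(\lambda)/2}.\tag{11}$$

This bound does not depend on $n$, $\kappa$ or the rule.

An unrestricted policy can work in frames of $F$ slots. At the start of a frame it selects each channel in turn for $2r$ consecutive slots, making its other selections arbitrarily. Consider the event that

- no channel repeats a state during the frame,
- every channel returns an ACK during its turn, and
- at least $K$ channels are idle and at least $K$ are busy in the first slot.

On this event the policy learns every phase, and can select $K$ idle channels in each remaining slot. Hence

$$\frac{J^*}{K\lambda}\ge\Big(1-\frac{2rn}{F}\Big)\Big(1-nF\kappa-n(1-\lambda)^r-2\Pr\{\mathrm{Bin}(n,\tfrac12)<K\}\Big).$$

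First choose $\lambda$ so that the bound (11) is close to $1/2$. Then choose $n$, $r$ and $F$ large, in that order, and finally $\kappa$ small. The last display is then arbitrarily close to $1$. □

Small values of $\lambda$ arise from strict protection of primary users. In [1, (22)], $\lambda$ is proportional to the collision allowance once that allowance is below the miss probability.

## VI. MODEL-FREE ACCESS BY EXPONENTIAL WEIGHTS

In this section $K=1$, and the learner knows only $n$. The idea is to treat visits as the arms of an ordinary bandit and to ignore their effect on later slots. By (5), a channel that is tried too seldom offers profitable visits, which a no-regret learner cannot overlook.

We use the Exp3 algorithm [18] in the loss form of [19, Theorem 3.1]. With $\Gamma$ actions, losses in $[0,1]$ and step size $\sqrt{\ln\Gamma/(t\Gamma)}$ in round $t$, its pseudo-regret after $t$ rounds is at most $2\sqrt{t\Gamma\ln\Gamma}$, even against an adaptive opponent.

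**Algorithm 1** Model-Free Access with Parameter $L\ge2$

*Initialization*

1. Set $\eta=1/(nL^3)$ and $W=nL^5\lceil\ln(nL)\rceil$.
2. A *setting* is a triple $(\theta,Q,j)$, where $\theta,Q\in\{0,1/L,\dots,1\}$ and $j$ is a channel. Start Exp3 on the $\Gamma=n(L+1)^2$ settings.

*In each block of $W$ slots*

1. Draw a setting from Exp3.
2. Let $u$ be uniform on the pairs $(i,M)$ with $0\le M<L$. Omit $i=j$ if $Q<1$.
3. While at least $L$ slots remain, play one round:
   - With probability $1-Q$, select channel $j$ for one slot.
   - Otherwise draw $(i,M)$ from $u$ and visit $i$ with patience $M$, for at most $L$ slots. Let $g$ be the net gain at price $\theta$, and put $\ell=(L-g)/(2L)$. Multiply $u(i,M)$ by $e^{-\eta\ell/u(i,M)}$ and renormalize.
4. Fill the remaining slots arbitrarily. Report the loss $1-(\text{block reward})/W$ to Exp3.

**Theorem 3:** Let $K=1$ and $\tau=\max_i1/(1-|\rho_i|)$. On every instance and for every $T$, the expected reward of Algorithm 1 in $T$ slots is at least

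$$\Big(\frac{J^*}{2}-\frac{9\tau}{L}\Big)T-W-2\sqrt{TW\Gamma\ln\Gamma}.$$

*Proof:* See Appendix III. □

Taking $L=\lceil18\tau/\varepsilon\rceil$, the average reward is at least $J^*/2-\varepsilon$ after a time polynomial in $n$, $\tau$ and $1/\varepsilon$. The polynomial has high degree, and we have not optimized it. If no bound on $\tau$ is known, restarting at time $2^r$ with $L=r+2$ gives throughput at least $J^*/2$ in the limit. The algorithm stores $O(nL^2)$ numbers, none of which is a belief or the age of an observation.

## VII. CONCLUSIONS AND FUTURE WORK

For independent two-state Markov channels with ACK feedback, restricting to finite-state frozen index rules costs exactly a factor of two in the worst case. The failure counters of [1] already attain this factor, and larger automata cannot improve it. The essential repair is to retry abandoned channels at random, at rates at which their visits pay for themselves.

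Our converse uses negative autocorrelation. When all channels are positively autocorrelated, we have shown only that the factor is at most two, and its exact value remains open. Other open directions are channels with more than two states and model-free learning for $K>1$.

## APPENDICES

### I. PROOF OF THEOREM 1

*Proof:* For $j\ne i^*$, choose $z_j$ with $\nu_j(z_j)<\inf_z\nu_{i^*}(z)$. Once its counter equals $z_j$, channel $j$ is never selected again.

After the first slot, all information states lie in a closed subinterval of $(0,1)$. At each selection, an ACK and a failure thus both have conditional probability bounded away from zero. If $j$ were selected infinitely often, it would almost surely see an ACK followed by $z_j$ failures, a contradiction. Hence the throughput is $m_{i^*}$.

The Gittins index is proportional to $w_i$ and is at least the immediate expected reward. So $\inf_z\nu_i(z)$ is a positive constant times $w_i$, and ties occur only on a null set of bandwidth vectors.

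For the last claim, take identical chains with $\rho>0$ and $\lambda=1$, and distinct bandwidths close to $1$. The Gittins rule earns at most $\pi$. Compare it with visits of patience $1$ to uniformly random channels. A visit that begins in an idle slot collects $1/\beta$ ACKs on average, and every visit contains exactly one failure. By (4),

$$J^*\ge\frac{y}{1+y}\min_iw_i,\qquad y=\frac{\alpha}{\beta(s+1/n)}.$$

Let $s\to0$ with $\pi$ fixed, and let the bandwidths tend to $1$. Then $y\to n\pi/(1-\pi)$, and the ratio of the two throughputs is at most $(1-\pi+n\pi)/n+o(1)$. Finally let $\pi\to0$. □

### II. PROOF OF LEMMA 1

*Proof:* (a) We have $E[X(t+1)-X(t)\mid X(t)]=-s(X(t)-\pi)$. By optional stopping, a rule of length $d$ with finite mean has expected net gain

$$\frac{\lambda w}{s}\big(b-EX(d)\big)-(\theta-m)Ed\le\frac1s .$$

For a fixed rule, the net gain is affine in $b$, and affine and nonincreasing in $\theta$. So $\phi$ is convex in $b$, and convex and nonincreasing in $\theta$. This proves (a).

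(c) Let $P_z(b)$ be the probability that the first $z$ slots fail. Splitting a rule at its first ACK gives

$$\phi(b)=\sup_{M\ge0}\sum_{z<M}P_z(b)\big(\lambda vf^z(b)-\theta\big).\tag{12}$$

Put $p=\theta/(\lambda v)$ and $b_z=f^z(1-\beta)$. Since $f$ is nondecreasing and at most $1-\beta$, the sequence $b_z$ is nonincreasing.

Suppose that $b_z\ge p$ for all $z$. At $b=1-\beta$, the supremum in (12) is then the full series. Under permanent selection the ACKs form a renewal process of rate $\lambda\pi$, so this series equals $v-\theta/(\lambda\pi)$. But $\phi(1-\beta)=v-w$, which gives $\theta=m$, a contradiction.

Let $M$ be the first $z$ with $b_z<p$. It attains the supremum in (12) at $1-\beta$. Consider waiting at most $M$ slots for the next ACK. Let $A<1$ be the probability of receiving it, and let $\bar d$ be the mean number of slots used. Then $\phi(1-\beta)$ solves

$$x=A(w+x)-\theta\bar d.$$

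The expected net gain of a visit with patience $M$, counted from just after its first ACK, is finite and solves the same equation. It therefore equals $\phi(1-\beta)$. Adding the first slot gives $\lambda bv-\theta$.

(b) The first inequality follows from (12) by separating the term $z=0$. If $p\ge1$, then $\phi\equiv0$ and $h=vs(\pi-p)^+=0$, and we are done. So let $p<1$.

We claim that $f(p)\le p$. If $M=0$, then $f(p)\le1-\beta<p$. Otherwise $f(p)\le f(b_{M-1})=b_M<p$. All iterates of $p$ are therefore at most $p$, and (12) gives $\phi(p)=0$.

Next, $\lambda vx-\theta\le v(1-p)\lambda x$ for $x\le1$. Also $\sum_zP_z(1)\lambda f^z(1)\le1$, since its terms are the probabilities of the possible times of the first ACK. Hence $\phi(1)\le v(1-p)$, and convexity yields $\phi(b)\le v(b-p)^+$ for $b\ge p$. For $b<p$ we have $\phi(b)=0$ by (12). Using convexity again,

$$\phi(\alpha+\rho b)=\phi(s\pi+\rho b)\le sv(\pi-p)^++\rho\phi(b)\le h+\phi(b).$$

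Finally, $p\ge f(p)\ge\alpha+\rho(1-\lambda)p$ gives $\alpha-sp\le\rho\lambda p$. Thus $h\le\rho\lambda pv=\rho\theta<\theta$. □

### III. PROOF OF THEOREM 3

*Proof:* We may assume $J^*/2>9\tau/L$, so that $1\le\tau<L$. It suffices to find one setting whose expected block reward, given any earlier history, is at least $W(J^*/2-9\tau/L)$. The Exp3 bound over $\lfloor T/W\rfloor$ blocks then gives the theorem. All expectations below are conditional on the history before the block.

*Step 1: The setting.* If $m_j\ge J^*/2$ for some $j$, the setting with $Q=0$ earns at least $m_j(W-L)-\tau$, which is enough.

Otherwise, let $\theta^*$ be the largest of $J^*/2$ and the numbers $2m_i$ with $\rho_i<0$. Put $Q^*=J^*/\theta^*-1$. Then $\max_im_i<\theta^*<J^*\le1$ and $0<Q^*\le1$. Evaluate $v_i$, $h_i$ and $M_i$ at $\theta^*$. Channels with $\rho_i<0$ have $h_i=0$, and Lemma 2 gives

$$\sum_ih_i\ge Q^*\theta^*.\tag{13}$$

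Round $\theta^*-\tau/L$ and $Q^*$ down to the grid to obtain $\theta$ and $Q$. If $Q^*<1$, let $j$ be a channel with $\rho_j<0$ and $m_j=\theta^*/2$. If $Q^*=1$, then $Q=1$ and $j$ plays no role.

*Step 2: Cutting visits short.* Let $\rho_i\ge0$. When a visit with patience $M_i$ is cut at $L$ slots, the expected net gain forgone at price $\theta^*$ is at most $\tau$, by Lemma 1(a). On that event, the lower price saves $(\theta^*-\theta)L\ge\tau$. So the pair $e_i=(i,\min(M_i,L-1))$, begun at information state $b$, has expected net gain at least $\lambda_iv_ib-\theta^*$ at price $\theta$.

*Step 3: Some channel recovers.* Let $N\le W$ be the number of rounds. The event $\{N\ge k\}$ is known before round $k$. Let $q_{ik}$ be the conditional probability that round $k$ is a visit to $i$ drawn from $u$, and put

$$\bar q_i=\frac{E\sum_{k\le N}q_{ik}}{EN}.$$

Since $\sum_i\bar q_i=Q\le Q^*$, (13) gives a channel with $h_i>0$ and $\bar q_i\le h_i/\theta^*$. Fix it and drop the subscript.

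An update removes mass at most $\eta$ from one entry of $u$ before renormalizing. It therefore moves $u$ by at most $\eta$ in total variation, and $|q_{k+1}-q_k|\le\eta$. The numbers $\gamma_k=1/(s+\lambda q_k)$ satisfy $\gamma_k\le\tau$ and $|\gamma_{k+1}-\gamma_k|\le\eta\tau^2$.

Let $b_k$ be the information state before round $k$, let $B_k=\min(b_k,\pi)$, and let $E_k$ denote expectation given the history then. Unselected slots never decrease $B$, so Lemma 3 gives

$$E_kB_{k+1}\ge\alpha+\rho(1-\lambda q_k)B_k\ge B_k+\alpha-B_k/\gamma_k .$$

Thus $B_k\ge\alpha\gamma_k-\gamma_kE_k(B_{k+1}-B_k)$. Summation by parts gives $\sum_{k\le N}\gamma_k(B_{k+1}-B_k)\le\tau+\eta\tau^2W$. By Jensen's inequality,

$$E\sum_{k\le N}b_k\ge\frac{\alpha\,EN}{s+\lambda\bar q}-\tau-\eta\tau^2W .$$

Using (5) and $v\le1+\tau\le2\tau$, we obtain

$$E\sum_{k\le N}(\lambda vb_k-\theta^*)\ge-2\tau^2-2\eta\tau^3W.\tag{14}$$

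*Step 4: The visits pay for themselves.* Let $e(k)$ be the pair drawn in round $k$. The standard exponential-weights inequality [19, proof of Theorem 3.1] holds on every sample path. For each pair $e$, summing over the rounds in which a pair is drawn,

$$\sum_k\ell_k-\sum_k\frac{\ell_k\mathbf 1\{e(k)=e\}}{u_k(e)}\le\frac{\ln(nL)}{\eta}+\frac\eta2\sum_k\frac{1}{u_k(e(k))}.$$

Take $e=e_i$ and take expectations. Each term of the last sum has mean at most $nL$, and each round draws a pair with probability $Q$. By Step 2 and (14), the visits have total expected net gain at least $-\Delta$ at price $\theta$, where

$$\Delta=2\tau^2+2\eta\tau^3W+\frac{2L\ln(nL)}{\eta}+\eta nL^2W .$$

*Step 5: The block reward.* Let $N_0$ be the number of one-slot rounds on channel $j$, so that $EN_0\le(1-Q)W$. Their times are independent of the states of channel $j$, because its ACKs are not used within the block. They earn at least $m_jEN_0-\sum_{t\ge0}|\rho_j|^t\ge m_jEN_0-\tau$.

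The visits occupy at least $W-L-N_0$ slots. Also $\theta-m_j\le\theta^*/2$ whenever $Q<1$. The expected block reward is therefore at least

$$\theta(W-L)-\frac{\theta^*}{2}(1-Q)W-\Delta-\tau\ \ge\ W\Big(\frac{J^*}{2}-\frac{\tau+2}{L}\Big)-L-\Delta-\tau,$$

where we used $\theta^*(1+Q^*)=J^*$. The values of $\eta$ and $W$, together with $\tau<L$, give $(L+\Delta+\tau)/W\le(2\tau+4)/L$. The total loss per slot is at most $(3\tau+6)/L\le9\tau/L$. □
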